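# A note on Bottleneck Networks and the Fourth Moment Theorem for Sums of Wiener Chaoses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Wiener–Itô integrals of a fixed order and unit variance become Gaussian as soon as their fourth moments tend to 3. The same is known for sums of two integrals whose orders $p<q$ have opposite parity. We show that this criterion fails whenever $q-p$ is even and $q\le 3p$. This determines which sets of orders within a factor of three admit a fourth moment theorem. The counterexamples are built from linear bottleneck networks, whose depth sets the order of the chaos but does not affect the limiting law. For $q>3p$ we prove a quantitative fourth moment theorem when the kernel of order $q$ is nonnegative. Our counterexamples have such kernels, so in this class the theorem holds exactly when $q-p$ is odd or $q>3p$. For sign-changing kernels, the case $q>3p$ with $q-p$ even remains open.

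## 1 Introduction

For a sequence of unit-variance random variables in one Wiener chaos, convergence to the standard normal law is equivalent to convergence of the fourth moment to 3. This is the *fourth moment theorem* of Nualart and Peccati [14]. Most Gaussian functionals, however, have components in several chaoses. Basse-O'Connor, Kramer-Bang and Svendsen [4] asked when the theorem survives with two or more components, and proved that it does for two orders of opposite parity. Their proof uses parity to discard the mixed moments $\mathbb E[Y^3Z]$ and $\mathbb E[YZ^3]$ of the two components. When the parities agree, these moments can have either sign. This leaves the question:

> *For which orders of equal parity does the fourth moment still detect normality?*

We approach it through an idea from the theory of wide neural networks. Zhu, Pandit and Belkin [18] showed that a linear network made of $B$ wide blocks, joined at bottlenecks, behaves near initialization like a $B$-linear function, however deep the blocks are. Such a network has two different degrees. Its exact degree in the weights is its depth, and its effective degree is its number of blocks.

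We use the distributional form of this observation. With Gaussian weights, the depth of a wide block is the order of its chaos, while its limiting law is standard normal at every depth. We can therefore design a polynomial in a few Gaussian variables, and choose the depths of those variables so that every term falls into one of two prescribed chaoses. This freedom lets us cancel the fluctuations of a conditional variance one degree at a time, until the fourth cumulant becomes negative.

### 1.1 Main contributions

1. Theorem 1 shows that the fourth moment theorem fails for every pair $p<q\le 3p$ of equal parity. This answers the question of [4] for all sets of orders contained in an interval $[p,3p]$. In particular, the theorem fails on any three consecutive chaoses. See Section 3.
2. Theorem 2 proves a fourth moment theorem for equal parity and $q>3p$ when the kernel of order $q$ is nonnegative. The other component, and the dependence between the two, are arbitrary. Together with Theorem 1 and [4], this decides every pair $(p,q)$ in this class. See Section 4.

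**Independent networks do not give counterexamples.** A linear network with independent weights lies in a single chaos. Sums of independent multiple integrals of bounded order obey the fourth moment theorem [4, Corollary 1.4]. Our networks must therefore share blocks.

**Consequence of shared blocks.** Take $(p,q)=(2,4)$ and write $H_k$ for the Hermite polynomials. Let $x$ be a single weight and let $\eta$ be an independent two-layer linear network. The variable
$$H_2(x)-t\eta+\tfrac2t\,\eta H_2(x)$$
has components of orders 2 and 4 only. Letting first the width of $\eta$ and then $t$ tend to infinity, its fourth cumulant tends to $-48$, by (3) below. The proof of Theorem 1 iterates this mechanism.

### 1.2 Background and related works

The fourth moment theorem has a multivariate form [15], quantitative forms obtained by Stein's method [13], and spectral proofs [10, 2]. The closest work to ours is [4]. Rates for its opposite-parity theorem appear in [8, 6], and a free analogue in [5].

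The only equal-parity failure that we know from earlier work is $(1,3)$, where $x-\varepsilon H_3(x)$ has negative fourth cumulant for small $\varepsilon>0$. To our recollection, a revised version of [4] contains a counterexample for that pair, and also examines $(1,5)$ when the higher component is a single Hermite polynomial. We claim no novelty for these two instances.

The constancy of the tangent kernel of a wide network is explained by its transition to linearity [11], and [18] describes what remains of linearity in the presence of bottlenecks. In probability, the representation of limits of multiple integrals as polynomials in new Gaussian variables is studied in [9, 1]. Lemma 2 is a network version of that principle. Its proof uses an identity for Hermite polynomials of eigenfunctions from [3, Eq. (4.5)]. The new steps here are the cancellation in Lemma 1 and the decomposition in Lemmas 3 and 4.

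## 2 Preliminaries

We work with an isonormal Gaussian process over $L^2(\mathbb R_+)$ and follow [13]. We write $I_k(g)$ for the multiple integral of a symmetric kernel $g$, $\mathcal H_k$ for the $k$-th chaos, and $J_k$ for the orthogonal projection onto $\mathcal H_k$. For a finite set $S$ of positive integers, $\mathcal H_S=\bigoplus_{k\in S}\mathcal H_k$. Norms and inner products without subscripts are those of $L^2$. The contraction of two kernels over $k$ variables is $\otimes_k$.

The Hermite polynomials are monic, so $H_2(x)=x^2-1$ and $\mathbb E H_k(x)^2=k!$ for standard normal $x$. For centered $X$ we put $\kappa_4(X)=\mathbb EX^4-3(\mathbb EX^2)^2$.

The Ornstein–Uhlenbeck generator $L$ acts as $-k$ on $\mathcal H_k$. With $D$ the Malliavin derivative, let $\Gamma(F,G)=\langle DF,DG\rangle_{L^2(\mathbb R_+)}$. For $Y\in\mathcal H_p$, $Z\in\mathcal H_q$ and $G$ in a finite sum of chaoses,
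$$p\,\mathbb E[YG]=\mathbb E\,\Gamma(Y,G),\qquad 2\Gamma(Y,Z)=(L+p+q)(YZ).\tag{1}$$
The other standard facts that we use are stated in Appendix D.

**Definition 1 (Fourth moment theorem).** The fourth moment theorem *holds* on a class of centered random variables if every sequence $X_n$ in the class with $\mathbb EX_n^2=1$ and $\mathbb EX_n^4\to3$ converges in law to $\mathcal N(0,1)$.

**Definition 2 (Nonnegative top kernel).** For $1\le p<q$, let
$$\mathcal P_{p,q}=\{\,Y+I_q(g):\ Y\in\mathcal H_p,\ g\ge0\,\}\subset\mathcal H_p\oplus\mathcal H_q .$$

### 2.1 Bottleneck networks

**Definition 3 (Wide block).** A block of depth $\ell\ge2$ and width $m$ is the scalar
$$f=m^{-(\ell-1)/2}\,W^{(\ell)}W^{(\ell-1)}\cdots W^{(1)},$$
where $W^{(1)}$ is $m\times1$, $W^{(\ell)}$ is $1\times m$, and the other matrices are $m\times m$. A block of depth 1 is a single weight.

**Weights.** The weights are the increments $I_1(\mathbf 1_{[i,i+1)})$, with distinct integers $i$ for distinct weights. They are independent standard normal variables. Every monomial of a block of depth $\ell$ is a product of $\ell$ distinct weights, so the block lies in $\mathcal H_\ell$.

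A product of blocks is a linear network with bottlenecks of width one. A polynomial in several blocks is thus a sum of bottleneck networks with shared weights. The next definition describes its infinite-width limit.

**Definition 4 (Graded variables).** Graded variables are independent standard normal variables $\xi_1,\dots,\xi_N$, each labelled by an integer *depth* $\ell_i\ge1$. The monomial $\prod_iH_{k_i}(\xi_i)$ has depth $\sum_ik_i\ell_i$. We write $\mathcal G_k$ for the span of these monomials of depth $k$, and $\mathcal G_k^+$ for their nonnegative combinations. In particular, $\mathcal G_0$ consists of the constants.

## 3 Two chaoses with nearby orders

In this section we show that parity is the only source of fourth moment theorems for two chaoses when $q\le3p$.

**Theorem 1 (Failure for nearby orders).** *Let $1\le p<q\le3p$ with $q-p$ even. There is a non-Gaussian $X\in\mathcal P_{p,q}$ with a symmetric law, $\mathbb EX^2=1$ and $\mathbb EX^4=3$. Hence the fourth moment theorem fails on $\mathcal P_{p,q}$ and on $\mathcal H_p\oplus\mathcal H_q$.*

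*Proof of Theorem 1.* We first find a graded polynomial with negative fourth cumulant. We then realize it at finite width, and finally adjust the cumulant to zero.

Put $r=(q-p)/2$, so that $1\le r\le p$. Call a polynomial in graded variables a *gate of level $a$* if
$$P=A+B,\qquad A\in\mathcal G_a,\quad B\in\mathcal G^+_{a+2r},\quad 0\le a<p .$$
The main step is the following lemma, proved in Section 3.1.

**Lemma 1.** *There are graded variables, a polynomial $Q\in\mathcal G_p$, and gates $P_1,\dots,P_n$ in these variables, such that $V=\sum_iP_i^2$ satisfies*
$$3\operatorname{Var}(Q^2+V)<2\,\mathbb EQ^4 .\tag{2}$$

Let $P_i=A_i+B_i$ have level $a_i$. Introduce new graded variables $\eta_i$ of depth $p-a_i\ge1$, and set $F=Q+\sum_i\eta_iP_i$. Then $F=F_p+F_q$, where
$$F_p=Q+\sum_i\eta_iA_i\in\mathcal G_p,\qquad F_q=\sum_i\eta_iB_i\in\mathcal G_q^+ .$$
Conditionally on the variables of Lemma 1, $F$ is normal with mean $Q$ and variance $V$. Therefore $\mathbb EF^2=\mathbb E[Q^2+V]$ and $\mathbb EF^4=\mathbb E[Q^4+6Q^2V+3V^2]$. This gives
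$$\kappa_4(F)=3\operatorname{Var}(Q^2+V)-2\,\mathbb EQ^4,\tag{3}$$
which is negative by (2).

We now replace each graded variable by a block of width $m$ and of the same depth, using disjoint weights for different variables. Write $\mathbf f$ for the vector of these blocks. The next lemma, proved in Appendix A, turns depth into chaos order.

**Lemma 2.** *As $m\to\infty$, all joint moments of $\mathbf f$ converge to those of independent standard normal variables. For every $G\in\mathcal G_k$,*
$$\|G(\mathbf f)-J_kG(\mathbf f)\|_{L^4}\to0 .$$
*If $G\in\mathcal G_k^+$, then $J_kG(\mathbf f)$ has a nonnegative kernel.*

By Lemma 2, the variable $X_m=J_pF_p(\mathbf f)+J_qF_q(\mathbf f)$ belongs to $\mathcal P_{p,q}$, and $\kappa_4(X_m)\to\kappa_4(F)$. Fix $m$ such that $\kappa_4(X_m)<0$.

To symmetrize, write $X_m=U+U'$ with $U=J_pQ(\mathbf f)$. Change the sign of one layer in each block that replaces an $\eta_i$. This preserves the Gaussian measure and commutes with every $J_k$. It fixes $U$ and negates $U'$. Hence $-U+U'$ has the law of $-X_m$. It also lies in $\mathcal P_{p,q}$, since its component of order $q$ is that of $X_m$.

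Let $X_m'$ be a copy of $-U+U'$ on fresh weights, and let $\zeta\in\mathcal H_q$ be a product of $q$ further weights. Then $\kappa_4(\zeta)=3^q-3>0$. Choose $t>0$ with $t^4\kappa_4(\zeta)=-2\kappa_4(X_m)$. The independent sum
$$X_m+X_m'+t\zeta$$
lies in $\mathcal P_{p,q}$, has a symmetric law, and has fourth cumulant zero. It is not Gaussian, by Cramér's theorem, because $t\zeta$ is not. Normalizing its variance gives $X$. The constant sequence $X$ violates Definition 1. ∎

**Corollary 1.** *Let $S$ be a nonempty finite set of positive integers.*

*(a) If $\max S\le3\min S$, the fourth moment theorem holds on $\mathcal H_S$ if and only if no two elements of $S$ have the same parity.*

*(b) If the fourth moment theorem holds on $\mathcal H_S$, then $|S|\le2+2\log_3(\max S)$.*

*Proof.* In (a), necessity is Theorem 1. If no parity is repeated, then $S$ is a single order or an odd–even pair, and the theorem holds by [14] or [4, Theorem 1.1]. In (b), Theorem 1 forces consecutive elements of $S$ of the same parity to have ratio greater than 3. ∎

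**Remark 1.** Width is essential in this construction. The gates have very large coefficients, and these amplify the fourth cumulants of the blocks that replace the $\eta_i$. A block of width one and depth $\ell$ has fourth cumulant $3^\ell-3$. A wide block supplies the same chaos order with a fourth cumulant as small as we wish.

### 3.1 Proof of Lemma 1

Write $p=jr+s$ with $0\le s<r$. Since $r\le p$, we have $j\ge1$. Let $x$ be a graded variable of depth $r$. If $s>0$, we also use a variable $y$ of depth $r-s$ and a variable $z$ of depth $s$.

Let $\mathcal K$ be the $L^2$ closure of the set of polynomials $c+\sum_iP_i^2$, where $c\in\mathbb R$ and the sum runs over finitely many gates in these variables. This is a closed convex cone. Hence $\mathcal R=\mathcal K\cap(-\mathcal K)$ is a linear space, and it contains the constants.

It suffices to find $Q\in\mathcal G_p$ and $R\in\mathcal R$ with
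$$3\,\|Q^2-R\|^2<2\,\mathbb EQ^4.\tag{4}$$
Indeed, $-R$ is then an $L^2$ limit of polynomials $c_n+V_n$, with each $V_n$ a sum of squares of gates. Thus $\operatorname{Var}(Q^2+V_n)\to\operatorname{Var}(Q^2-R)\le\|Q^2-R\|^2$, and (2) holds for large $n$.

**A rule for enlarging $\mathcal R$.** Let $0\le a<p$, $A\in\mathcal G_a$ and $B\in\mathcal G^+_{a+2r}$. We claim that
$$A^2\in\mathcal R\quad\Longrightarrow\quad AB\in\mathcal R.\tag{5}$$
For $t>0$ and either sign, $\pm tA+B/t$ is a gate. By assumption $-t^2A^2\in\mathcal K$. Hence
$$(\pm tA+B/t)^2-t^2A^2=\pm2AB+B^2/t^2\in\mathcal K .$$
Letting $t\to\infty$ proves (5).

**Even polynomials in $x$.** We show by induction that, for $0\le k\le j$, the space $\mathcal R$ contains all even polynomials in $x$ of degree at most $2k$. This is clear for $k=0$. Suppose it holds for some $k<j$. Apply (5) with
$$A=H_k(x),\qquad B=H_{k+2}(x),\qquad a=kr<p.$$
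The square $A^2$ is even of degree $2k$, so it lies in $\mathcal R$. Therefore $AB\in\mathcal R$. Since $AB$ is even and has degree exactly $2k+2$, the induction step follows.

**The case $s=0$.** Take $Q=H_j(x)\in\mathcal G_p$. We have just shown that $R=Q^2$ lies in $\mathcal R$, and (4) is immediate.

**The case $s>0$.** Put $A=H_{j-1}(x)$ and
$$Q=A\,y\,H_2(z).$$
Its depth is $(j-1)r+(r-s)+2s=p$. The monomial $H_2(y)H_2(z)$ has depth $2r$, and $A^2\in\mathcal R$. So (5) applies with $a=(j-1)r$ and $B=A\,H_2(y)H_2(z)$. It follows that
$$R=A^2\big(2+4H_2(y)H_2(z)\big)\in\mathcal R .$$
Using $y^2=H_2(y)+1$ and $H_2(z)^2=H_4(z)+4H_2(z)+2$, we obtain
$$Q^2-R=A^2\big(H_2(y)H_4(z)+2H_2(y)+H_4(z)+4H_2(z)\big).$$
The four terms in parentheses are orthogonal and are independent of $A$. Hence
$$\|Q^2-R\|^2=(48+8+24+32)\,\mathbb EA^4=112\,\mathbb EA^4 .$$
On the other hand, $\mathbb EQ^4=3\cdot60\cdot\mathbb EA^4=180\,\mathbb EA^4$. Since $336<360$, inequality (4) holds. ∎

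## 4 Two chaoses with distant orders

We now show that the ratio 3 is the exact threshold on $\mathcal P_{p,q}$. The result is stated for arbitrary kernels, with an error term that vanishes for nonnegative ones.

For $Z=I_q(g)$ and nonnegative integers with $a+b+c=q$, define
$$T(a,b,c)=\frac{(q!)^4}{(a!\,b!\,c!)^2}\int g(s,t,u)\,g(s,t',u')\,g(s',t,u')\,g(s',t',u),$$
where the integral runs over $s,s'\in\mathbb R_+^a$, $t,t'\in\mathbb R_+^b$ and $u,u'\in\mathbb R_+^c$. It converges absolutely by the Cauchy–Schwarz inequality. Relabelling the four factors shows that $T$ is symmetric in $(a,b,c)$. Let
$$\tau(Z)=\sum_{a,b,c\ge1}\max\{-T(a,b,c),0\}.$$

**Theorem 2 (Fourth moment theorem for distant orders).** *Let $q>3p$ with $q-p$ even. Let $X=Y+Z$ with $Y\in\mathcal H_p$, $Z\in\mathcal H_q$ and $\mathbb EX^2=1$. Then $\kappa_4(X)+\tau(Z)\ge0$ and*
$$d_{\rm TV}\big(X,\mathcal N(0,1)\big)\le K_{p,q}\,\big(\kappa_4(X)+\tau(Z)\big)^{1/4},$$
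*where $K_{p,q}$ depends only on $p$ and $q$. In particular, the fourth moment theorem holds on $\mathcal P_{p,q}$.*

*Proof of Theorem 2.* Put $r=(q-p)/2$, so that now $r>p$. Write $Y=I_p(h)$ and $Z=I_q(g)$, and define
$$M_k=J_{p+q-2k}(YZ)\quad(0\le k\le p),\qquad C_a=J_{2q-2a}(Z^2)\quad(0\le a\le q).$$
Note that $M_k$ and $C_{r+k}$ lie in the same chaos. The next lemma, proved in Appendix B, absorbs the mixed moment $\mathbb E[YZ^3]$ into a sum of squares.

**Lemma 3.** *With $\Delta=\kappa_4(Z)-3\sum_{k=1}^p\frac kp\|C_{r+k}\|^2$, we have*
$$\kappa_4(X)=\kappa_4(Y)+\frac6p\operatorname{Cov}\big(\Gamma(Y,Y),Z^2\big)+3\sum_{k=1}^p\frac kp\,\|2M_k+C_{r+k}\|^2+\Delta .$$
*The first three terms on the right are nonnegative.*

The remainder $\Delta$ is controlled by the following lemma, proved in Appendix C.

**Lemma 4.** *For every $1\le k\le p$, we have $\Delta+\tau(Z)\ge\|g\otimes_{q-k}g\|^2$.*

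Let $\varepsilon=\kappa_4(X)+\tau(Z)$. The two lemmas express $\varepsilon$ as a sum of nonnegative terms. We may assume $\varepsilon\le1$, since otherwise the bound is trivial. Below, $K$ denotes constants that depend only on $p$ and $q$. For $1\le k\le p$ we have
$$\kappa_4(Y)\le\varepsilon,\qquad \|2M_k+C_{r+k}\|^2\le K\varepsilon,\qquad \Delta\le\varepsilon,\qquad\|g\otimes_{q-k}g\|\le\sqrt\varepsilon .$$
The product formula, Fubini's theorem and $\|h\|\le1$ give
$$\|M_k\|^2\le K\|h\otimes_kg\|^2=K\,\langle h\otimes_{p-k}h,\;g\otimes_{q-k}g\rangle\le K\sqrt\varepsilon .$$
The triangle inequality then gives $\|C_{r+k}\|^2\le K\sqrt\varepsilon$. By the definition of $\Delta$, it follows that $\kappa_4(Z)\le K\sqrt\varepsilon$.

Finally,
$$\Gamma(X,-L^{-1}X)=\frac{\Gamma(Y,Y)}p+\frac{\Gamma(Z,Z)}q+\Big(\frac1p+\frac1q\Big)\Gamma(Y,Z).$$
This variable has mean 1. By Lemma 5(d), its first two terms have variance at most $K\sqrt\varepsilon$. By (1), $\Gamma(Y,Z)=\sum_{k\ge1}kM_k$, so the third term has squared norm at most $K\sqrt\varepsilon$. Lemma 5(e) now gives the bound. If $g\ge0$, then $\tau(Z)=0$, which proves the last assertion. ∎

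Combining Theorems 1 and 2 with [4, Theorem 1.1] decides every pair.

**Corollary 2.** *Let $1\le p<q$. The fourth moment theorem holds on $\mathcal P_{p,q}$ if and only if $q-p$ is odd or $q>3p$.*

**Remark 2.** We also have $\tau(Z)=0$ when $Z=\sum_i\alpha_iH_q(\xi_i)$, where the $\alpha_i$ have one sign and the $\xi_i$ are jointly Gaussian, standard and nonnegatively correlated. In that case each $T(a,b,c)$ is a positive multiple of a sum of products of four coefficients and of powers of correlations.

## 5 Conclusion and discussion

Wide blocks separate the order of a chaos from the law that it carries. We used this to show that two orders of equal parity within a factor of three never admit a fourth moment theorem. This settles the question of [4] for all sets of orders in an interval $[p,3p]$. With Theorem 2, it also settles it for all pairs of orders when the top kernel is nonnegative.

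We do not decide the case $q>3p$ with $q-p$ even for arbitrary kernels, because our lower bound on $\Delta$ loses the term $\tau(Z)$. For the same reason, Corollary 1(b) is only a necessary condition for widely spread sets of orders. We do not claim that the exponent $1/4$ in Theorem 2 is optimal.

# Appendix

## A Proof of Lemma 2

Consider one block $f$ of depth $\ell$. Let $\Pi$ denote a product of $\ell-1$ independent variables with law $\chi^2(m)/m$. Then $\Pi\to1$ in $L^u$ for every finite $u$.

Conditioning on one layer at a time shows that $f$ has the law of $\xi\sqrt\Pi$, with $\xi$ an independent standard normal variable. Since different blocks are independent, the joint moments of $\mathbf f$ converge as claimed.

The tangent kernel of the block is
$$\Gamma(f,f)=\sum_{i=1}^{\ell}m^{-(\ell-1)}\,\big|W^{(\ell)}\cdots W^{(i+1)}\big|^2\,\big|W^{(i-1)}\cdots W^{(1)}\big|^2,$$
where $|\cdot|$ is the Euclidean norm and empty products equal 1. By the same conditioning, each summand has the law of $\Pi$. Hence $\Gamma(f,f)\to\ell$ in $L^4$.

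Now let $G\in\mathcal G_k$. The equation $H_n''(x)-xH_n'(x)=-nH_n(x)$ gives
$$\sum_i\ell_i\big(\partial_i^2G-\xi_i\,\partial_iG\big)=-kG .$$
We have $Lf_i=-\ell_if_i$, and $\Gamma(f_i,f_j)=0$ for $i\ne j$. The chain rule for $L$ therefore yields
$$(L+k)\,G(\mathbf f)=\sum_i\partial_i^2G(\mathbf f)\,\big(\Gamma(f_i,f_i)-\ell_i\big).$$
The right side tends to zero in $L^2$ by Hölder's inequality. Every nonzero eigenvalue of $L+k$ has absolute value at least 1, so
$$\|G(\mathbf f)-J_kG(\mathbf f)\|\le\|(L+k)G(\mathbf f)\|\to0 .$$
The difference on the left has degree at most $k$ in the weights. Lemma 5(b) upgrades the convergence to $L^4$.

For the last assertion, it suffices to take $G=\prod_iH_{k_i}(\xi_i)$. The part of $G(\mathbf f)$ of degree $k$ in the weights is $\prod_if_i^{k_i}$. This is a nonnegative combination of monomials $\prod_tw_t^{n_t}$ in the weights $w_t$. The projection $J_k$ annihilates all terms of lower degree and maps such a monomial to $\prod_tH_{n_t}(w_t)$. The kernel of this product is a symmetrized tensor product of indicator functions, so it is nonnegative. ∎

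## B Proof of Lemma 3

Since $Y^3$ has degree at most $3p<q$, we have $\mathbb E[Y^3Z]=0$. Also $\mathbb E[YZ]=0$. Therefore
$$\kappa_4(X)=\kappa_4(Y)+\kappa_4(Z)+6\operatorname{Cov}(Y^2,Z^2)+4\,\mathbb E[YZ^3].\tag{6}$$
By the product formula, $YZ=\sum_kM_k$ and $Z^2=\sum_aC_a$. The second identity in (1) gives $\Gamma(Y,Z)=\sum_kkM_k$.

Apply the first identity in (1) with $G=Z^3$:
$$\mathbb E[YZ^3]=\frac3p\,\mathbb E\big[Z^2\,\Gamma(Y,Z)\big]=3\sum_{k=1}^p\frac kp\,\langle M_k,C_{r+k}\rangle .$$
Apply it again with $G=YZ^2$, and use $\mathbb E\,\Gamma(Y,Y)=p\,\mathbb EY^2$:
$$\operatorname{Cov}(Y^2,Z^2)=\frac1p\operatorname{Cov}\big(\Gamma(Y,Y),Z^2\big)+2\sum_{k=1}^p\frac kp\,\|M_k\|^2 .$$
Insert both formulas into (6) and complete the squares:
$$12\|M_k\|^2+12\langle M_k,C_{r+k}\rangle=3\|2M_k+C_{r+k}\|^2-3\|C_{r+k}\|^2 .$$
This proves the identity.

Lemma 5(d) gives $\kappa_4(Y)\ge0$. For an orthonormal basis $(e_i)$ of $L^2(\mathbb R_+)$, we have $\Gamma(Y,Y)=\sum_i\langle DY,e_i\rangle^2$, where each $\langle DY,e_i\rangle$ lies in $\mathcal H_{p-1}$. Lemma 5(c) and monotone convergence then give $\operatorname{Cov}(\Gamma(Y,Y),Z^2)\ge0$. ∎

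## C Proof of Lemma 4

We first express $\Delta$ in terms of $T$. Fix $a$ and let $n=q-a$. The product formula and the isometry give
$$\|C_a\|^2=(a!)^2\binom qa^4\sum_{\pi}\big\langle g\otimes_ag,\;(g\otimes_ag)\circ\pi\big\rangle ,$$
where $\pi$ runs over the permutations of the $2n$ remaining variables.

Exactly $\binom nb^2(n!)^2$ permutations keep $b$ of the first $n$ variables among the first $n$. Each of them contributes the integral in the definition of $T(a,b,n-b)$. Collecting the constants gives
$$\|C_a\|^2=\sum_{b+c=q-a}T(a,b,c).$$
Now $\mathbb EZ^4=\sum_a\|C_a\|^2$ and $T(q,0,0)=(\mathbb EZ^2)^2$. Hence $\kappa_4(Z)$ is the sum of $T(a,b,c)$ over all triples with $a,b,c<q$.

Define $\varphi(a)=(a-r)/p$ for $r<a\le r+p$, and $\varphi(a)=0$ otherwise. Note that $\varphi(0)=\varphi(q)=0$. By the symmetry of $T$,
$$\Delta=\sum_{\substack{a+b+c=q\\ a,b,c<q}}\big(1-\varphi(a)-\varphi(b)-\varphi(c)\big)\,T(a,b,c).\tag{7}$$

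Every coefficient in (7) lies in $[0,1]$. To see this, note that $3r>2r+p=q$, so at most two of $a,b,c$ exceed $r$. If at most one does, the claim follows from $0\le\varphi\le1$. If $a$ and $b$ both do, then
$$\varphi(a)+\varphi(b)\le\frac{a+b-2r}{p}\le\frac{q-2r}p=1 .$$

It follows that the terms of (7) with $a,b,c\ge1$ contribute at least $-\tau(Z)$. All other terms are nonnegative, because
$$T(k,q-k,0)=(q!)^2\binom qk^2\,\|g\otimes_{q-k}g\|^2 .$$
For $1\le k\le p$ we have $k<r$ and $q-k\ge2r>r+p$. Thus $T(k,q-k,0)$ has coefficient 1 in (7). Keeping only this term proves the lemma. ∎

## D Technical lemmas

**Lemma 5 (Standard facts on Wiener chaos).**

*(a) (Isometry and product formula [13, Section 2.7].) For symmetric kernels, $\mathbb E I_q(g)^2=q!\|g\|^2$ and*
$$I_p(h)I_q(g)=\sum_{k=0}^{\min(p,q)}k!\binom pk\binom qk\,I_{p+q-2k}(h\,\widetilde\otimes_k\,g),$$
*where the tilde denotes symmetrization.*

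*(b) (Hypercontractivity [12, Theorem 5.10].) If $G\in\mathcal H_0\oplus\cdots\oplus\mathcal H_k$, then $\|G\|_{L^4}\le3^{k/2}\|G\|$.*

*(c) ([17].) If $U$ and $Z$ each belong to a single chaos, then $\operatorname{Cov}(U^2,Z^2)\ge0$.*

*(d) ([13, Lemma 5.2.4].) If $Z\in\mathcal H_q$ with $q\ge1$, then $\operatorname{Var}\big(\Gamma(Z,Z)/q\big)\le\kappa_4(Z)/3$.*

*(e) ([13, Theorem 5.1.3].) Let $X$ be centered, of unit variance, and in a finite sum of chaoses.Then $X$ has a density [16], and*
$$d_{\rm TV}\big(X,\mathcal N(0,1)\big)\le2\,\mathbb E\big|1-\Gamma(X,-L^{-1}X)\big| .$$

**Lemma 6 (Cramér's theorem [7]).** *If a sum of two independent random variables is Gaussian, then each of them is Gaussian or constant.*
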